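# An exact synchronization threshold for phase-reduced neuronal networks and its breakdown beyond the saddle-node loop bifurcation

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a saddle-node loop (SNL) bifurcation, the phase-response curve (PRC) of a neuron loses its symmetry, which widens the locking range of two coupled cells. We determine what this can achieve in a large network. We study the averaged, noise-free phase model with all-to-all inhibitory $\delta$-pulses of total strength $K$, using the limiting PRCs of the SNL normal form, which jump by an amount $J$ at the spike. The natural frequencies lie at the quantiles of a bounded, piecewise continuous density $g$, and the long-time limit is taken before the large-network limit. At the SNL point and on its entire homoclinic side, the synchronization threshold is exactly $K_c=1/(J\|g\|_\infty)$. Above $K_c$, a macroscopic group is frequency locked from every initial condition. Below $K_c$, the time-averaged order parameter vanishes with network size for almost every initial condition. This law ends precisely at the SNL point. At every point on the other side, we construct networks that stay synchronized below $1/(J\|g\|_\infty)$ from a set of initial conditions of positive measure. The lower bound on the coupling holds for every piecewise smooth PRC with one upward jump that satisfies an explicit Fourier inequality. The SNL curve attains equality in every mode.

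## I. Introduction

Neurons in a population differ in their firing rates, and a common rhythm requires enough coupling to overcome these differences. How much is enough depends on the mechanism of spike generation.

Hesse, Schleimer and Schreiber [1] identified the SNL bifurcation as a point where this dependence is particularly strong. There, spike onset changes from a saddle-node on an invariant cycle (SNIC) to a saddle homoclinic orbit, and the PRC becomes asymmetric. They computed the locking range of two neurons, simulated five, and described the synchronization properties as close to optimal. They also predicted that the effect carries over to globally coupled networks of the kind studied by Daido [2]. Homoclinic spike onset has since been linked to temperature-induced synchrony [3] and to the control of insect flight [4].

The standard theory of such networks starts from infinitely many oscillators, and either linearizes around incoherence or searches for stationary states [2,5,6]. Neither approach excludes other attractors, and neither controls a finite network for all time. Global stability of incoherence is known for sinusoidal coupling in the continuum limit [7]. The global results for pulse coupling in Refs. [8–10] concern identical oscillators. Discontinuous couplings have been studied in the continuum [11], and in finite networks they are known to make oscillators stick together [12]. To our knowledge, no synchronization threshold has been proved for heterogeneous networks with the PRCs that arise around an SNL point.

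Here, we obtain this threshold for the averaged phase model with inhibitory pulses and regularly sampled frequencies. The main step is a lower bound on the coupling. It holds in finite networks and covers almost every trajectory, whether periodic, quasiperiodic or chaotic. The bound is exact from the homoclinic side up to the SNL point, and a construction shows that it cannot be continued unchanged beyond that point.

The proof averages contraction rates over a frequency parameter and relates them to rotation numbers. These two ideas come from the Herman–Avila–Bochi formula [13] and the Thouless formula [14]. Those formulas concern linear cocycles, so we derive the relations needed here directly.

Sections II and III introduce the network and the PRCs. Section IV states the results, which are proved in Appendices A to C.

## II. Phase-reduced network model

We consider $N$ neurons with natural frequencies $\omega_1\le\dots\le\omega_N$ and a common PRC $Z$ of period one. Averaging weak inhibitory $\delta$-pulses [1,5] gives the model

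$$\dot\phi_i=\omega_i-\frac KN\sum_{j=1}^N Z(\phi_i-\phi_j),\qquad K>0. \tag{1}$$

Throughout, we assume:

*(A1)* The restriction of $Z$ to $(0,1)$ extends to a $C^2$ function on $[0,1]$.

*(A2)* The jump $J=Z(0^+)-Z(0^-)$ is positive.

Functions are assigned their midpoint value at a jump. Solutions are understood in the sense of Filippov [Appendix A]. We write

$$A=KJ,\qquad a=\frac AN,\qquad z=\frac1J\Big(Z-\int_0^1Z\Big).$$

On the circle, $z'=\delta-\beta$ for a bounded function $\beta$ with mean one. In a rotating frame, Eq. (1) becomes

$$\dot\phi_i=\omega_i+V(\phi_i,t),\qquad V(y,t)=-a\sum_j z\big(y-\phi_j(t)\big).$$

The field $V$ is Daido's order function [2], up to scaling. We measure synchrony by its norm in $L^2(0,1)$,

$$R^2=\frac{\|V\|^2}{A^2}=\sum_{k\ne0}|z_k|^2|r_k|^2,\qquad r_k=\frac1N\sum_j e^{2\pi \mathrm ik\phi_j},$$

where $z_k=\int_0^1z(y)e^{-2\pi \mathrm iky}dy$. For independent uniform phases, $R^2$ has mean $\|z\|^2/N$. The time average over $[0,T]$ is denoted by $\langle\cdot\rangle_T$.

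The shape of the PRC enters the threshold through one number. Put $\gamma_k=2\pi \mathrm ikz_k=1-\beta_k$, and let $\Lambda\in[0,\infty]$ be the smallest constant such that

$$|\gamma_k|^2-\operatorname{Re}\gamma_k\le\Lambda\,\frac{|\gamma_k|^2}{4k^2}\qquad\text{for all }k\ge1. \tag{2}$$

## III. The PRC jumps at the spike around an SNL bifurcation

The normal form for spiking near an SNL point is $\dot v=\mu+v^2$, with a reset from $+\infty$ to $v_r$ [15]. The reset represents the fast return along the strongly stable manifold. Spike onset is homoclinic for $v_r>0$ and occurs at a SNIC for $v_r<0$. As in Ref. [1], we call the PRC for $v_r=0$ the PRC *at* the SNL point.

For $\mu>0$, write $v_r=\sqrt\mu\cot\theta$ with $0<\theta<\pi$. The period is $T_0=\theta/\sqrt\mu$, and the PRC $1/(T_0\dot v)$ equals

$$Z_\theta(\phi)=\frac{\sin^2\big(\theta(1-\phi)\big)}{\theta\sqrt\mu},\qquad J=\frac{\sin^2\theta}{\theta\sqrt\mu}. \tag{3}$$

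The homoclinic side is $\theta<\pi/2$, and the SNIC side is $\theta>\pi/2$. At $\theta=\pi/2$, Eq. (3) is the stretched second half of the SNIC curve found in Ref. [1].

Here $\beta(\phi)=\theta\sin(2\theta(1-\phi))/\sin^2\theta$, and integration gives

$$\gamma_k=\frac{\pi k(\pi k+\mathrm i\theta\cot\theta)}{\pi^2k^2-\theta^2},\qquad 1-\operatorname{Re}\frac1{\gamma_k}=\frac{\theta^2/\sin^2\theta}{\pi^2k^2+\theta^2\cot^2\theta}.$$

Consequently,

$$\Lambda=\left(\frac{2\theta}{\pi\sin\theta}\right)^2. \tag{4}$$

Thus $\Lambda\le1$ holds exactly for $\theta\le\pi/2$. At the SNL point, $\Lambda=1$ and Eq. (2) is an equality for every $k$.

On the homoclinic side, the neuron also spikes for $-v_r^2<\mu\le0$. The same formulas then hold with imaginary $\theta$, or in the limit $\theta\to0$, and give $\Lambda\le4/\pi^2$. The exponential PRC of a homoclinic oscillator [16] has $\Lambda=0$.

## IV. Network synchronization around SNL bifurcations

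### A. Closely spaced frequencies always lock

The jump prevents two neurons from overtaking each other if their detuning is at most $a$. This mechanism is elementary and is related to the sticking studied in Ref. [12]. Applied along a chain of neighbors, it gives an upper bound on the threshold.

**Theorem 1.** *Suppose that $\omega_{i+1}-\omega_i\le a$ for $i_1\le i<i_2$. For every initial condition, the phase differences among the neurons $i_1,\dots,i_2$ stay bounded, and*

$$\liminf_{T\to\infty}\langle R^2\rangle_T\ge\frac1{24\|\beta\|_\infty}\left(\frac{\omega_{i_2}-\omega_{i_1}}{A}\right)^3 .$$

### B. Widely spaced frequencies stay incoherent

If all gaps exceed $a$, synchrony could still be sustained collectively. This is what happens in the Kuramoto model. Our main result excludes it.

Let $W$ be the total length of $\bigcup_i[\omega_i-A,\omega_i+A]$, so that $W\le\omega_N-\omega_1+2A$.

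**Theorem 2.** *Let $0<\kappa<1$ and $\Lambda<(2-\kappa)^2$. Suppose that $\omega_{i+1}-\omega_i\ge a/\kappa$ for all $i$. Then, for Lebesgue almost every initial condition,*

$$\limsup_{T\to\infty}\langle R^2\rangle_T\le \frac CN\,\frac WA,$$

*where $C$ depends only on $z$ and $\kappa$.*

If $\Lambda\le1$, every $\kappa<1$ is admissible. For frequencies in a fixed range, the bound has the same order $1/N$ as for independent phases.

### C. The PRC jump sets the threshold up to the SNL point

Let $g$ be a bounded, piecewise continuous probability density. We sample it regularly,

$$\int_{-\infty}^{\omega_i}g=\frac{i-1/2}N. \tag{5}$$

This includes equally spaced frequencies, as used in Ref. [17] and approximately in Ref. [1]. We call the resulting sequence of networks *incoherent* if

$$\lim_{N\to\infty}\ \operatorname*{ess\,sup}_{\phi(0)}\ \limsup_{T\to\infty}\langle R^2\rangle_T=0 .$$

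**Corollary.** *Let $\Lambda\le1$, as holds at the SNL point and on its entire homoclinic side. For the frequencies (5), set*

$$K_c=\frac1{J\|g\|_\infty}. \tag{6}$$

*For $K<K_c$, the networks are incoherent. For $K>K_c$ and large $N$, a fraction of the neurons is frequency locked from every initial condition. Both this fraction and $\liminf_T\langle R^2\rangle_T$ have positive lower bounds independent of $N$ and of the initial condition.*

*Proof.* All gaps are at least $1/(N\|g\|_\infty)=a/\kappa$, with $\kappa=KJ\|g\|_\infty$. For every $L>0$, we have $W\le2(L+A)+2A\,\#\{i:|\omega_i|>L\}$, so $W/N\to0$. Theorem 2 gives the first claim. For $K>K_c$, there is an interval on which $Ag\ge1$. The gaps inside it are at most $a$, and Theorem 1 applies. ∎

Linear stability analysis does not find this threshold. In the continuum, a growth rate $\lambda$ of the $k$th mode around incoherence solves

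$$1=A\gamma_k\int\frac{g(\omega)\,d\omega}{\lambda+2\pi\mathrm ik\omega}.$$

For $k\ge1$ and $\operatorname{Re}\lambda>0$, the real part of the integral is less than $\|g\|_\infty/(2k)$. At the SNL point, $\gamma_k=4k^2/(4k^2-1)$, so a growing mode requires $K>\frac32K_c$. Between $K_c$ and $\frac32K_c$, the continuum has no growing mode, yet every trajectory of a large finite network is partially synchronized on long-time average.

Equation (6) also shows how far the SNL point can be improved upon from the homoclinic side. For fixed $g$ and fixed input $\mu>0$,

$$K_c=\frac{\sqrt\mu}{\|g\|_\infty}\,\frac{\theta}{\sin^2\theta},\qquad 0<\theta\le\frac\pi2 .$$

The minimum lies at $\tan\theta=2\theta$, that is, at $\theta\approx1.166$. It is about $0.88$ times the SNL value. Within this range, the SNL point is not optimal, but the possible saving is only about 12%.

### D. The threshold law breaks beyond the SNL point

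On the SNIC side, the PRC continues to rise after its jump. This rise can hold a cluster together even when all gaps exceed $a$.

**Theorem 3.** *Let $Z=Z_\theta$ with $\pi/2<\theta<\pi$. For every sufficiently small $m>0$, there is an $\varepsilon>0$ with the following property. Suppose that $N\ge4/m$ and*

$$a<\omega_{i+1}-\omega_i\le(1+\varepsilon)a\qquad\text{for all }i .$$

*Then, for a set of initial conditions of positive measure, at least $(1-m)N$ neurons stay within a moving arc of length $m^2$, and $R(t)\ge\|z\|/2$, for all $t\ge0$.*

Let $\kappa_c(\theta)$ be the largest number such that $KJ\|g\|_\infty<\kappa_c$ implies incoherence for every density $g$ as above. Theorem 3 applies to a uniform density of width $(1+\varepsilon)A$. Together with Eq. (4), the three theorems give

$$\kappa_c(\theta)=1\quad\text{for }0<\theta\le\frac\pi2,\qquad\qquad 2-\frac{2\theta}{\pi\sin\theta}\le\kappa_c(\theta)<1\quad\text{for }\frac\pi2<\theta<\pi .$$

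Hence the law (6) holds for all such densities if and only if the neuron is not on the SNIC side. In particular, the condition $\Lambda\le1$ in the Corollary cannot be relaxed to $\Lambda\le1+\eta$ for any $\eta>0$.

## V. Discussion

The results make the network prediction of Ref. [1] exact within the phase model. Up to the SNL point, the threshold depends on the PRC only through its jump, and collective dynamics cannot lower it on any set of initial conditions of positive measure. Immediately beyond the SNL point, they can. The bifurcation of the single cell therefore coincides with a change in how the network can maintain synchrony.

All theorems concern the averaged, noise-free model (1) with a discontinuous PRC. A conductance-based neuron with a finite period has a steep but smooth PRC, and we have not proved that the lower bound persists for it. Independently drawn frequencies have both small and large gaps and are not covered by the Corollary. We also give no estimate of the time needed to synchronize, and the exact threshold on the SNIC side remains open.

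## Appendix A: Solutions and frequency locking

We lift all phases to $\mathbb R$. Let $S(y)=\lfloor y\rfloor+\frac12$ away from the integers, so that $z-S$ is Lipschitz. The vector field (1) is therefore a Lipschitz field minus the subdifferential of the convex function $a\sum_{i<j}\int_0^{\phi_i-\phi_j}S$. It is bounded and one-sided Lipschitz, so Filippov solutions exist and are unique forward in time [18]. The term $j=i$ takes its midpoint value, which gives, for almost all $t$,

$$V(\phi_i^+,t)+\frac a2\le\dot\phi_i-\omega_i\le V(\phi_i^-,t)-\frac a2 .$$

We also use *probes*, which are passive oscillators driven by the network. A probe of frequency $\omega$ is a Filippov solution of $\dot x=\omega+V(x,t)$, so that $V(x^+,t)\le\dot x-\omega\le V(x^-,t)$.

The field $V$ jumps down by $a$ at each neuron. Elsewhere its slope is

$$c(y,t)=a\sum_j\beta(y-\phi_j),\qquad |c|\le c_*:=A\|\beta\|_\infty .$$

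**Observation 1. Limits on overtaking.** *Let $X$ and $Y$ be neurons or probes, with frequencies $\omega_X$ and $\omega_Y$. Put $\rho=a/2$ for a neuron and $\rho=0$ for a probe. For every integer $n$, at almost all times with $\psi=Y-X-n>0$,*

$$\dot\psi\le\omega_Y-\omega_X-\rho_X-\rho_Y+\int_X^{X+\psi}c(y,t)\,dy. \tag{7}$$

*In particular, if $\omega_Y-\omega_X\le\rho_X+\rho_Y$, then $Y$ cannot overtake $X$: the inequality $Y\le X+n$ persists once it holds.*

*Proof.* We have $\dot Y\le\omega_Y+V(Y^-)-\rho_Y$ and $\dot X\ge\omega_X+V(X^+)+\rho_X$. Since $V$ is periodic and only jumps down, $V(Y^-)-V(X^+)\le\int_X^{X+\psi}c$. This proves Eq. (7). The integral is at most $c_*\psi$, so the second claim follows from Gronwall's inequality. ∎

**Proof of Theorem 1.** Neighbors in the chain cannot overtake each other, so all phase differences in the chain are bounded. Averaging $\dot\phi_{i_2}-\dot\phi_{i_1}$ gives

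$$\omega_{i_2}-\omega_{i_1}\le2\liminf_T\langle\|V\|_\infty\rangle_T .$$

The field $V$ has mean zero and rises with slope at most $c_*$. On one side of the point where $|V|$ is largest, we therefore have $|V|\ge\|V\|_\infty-c_*y$ at distance $y$, for $0<y<\|V\|_\infty/c_*\le1$. Hence $\|V\|^2\ge\|V\|_\infty^3/(3c_*)$. Jensen's inequality completes the proof. ∎

## Appendix B: Mathematical argument for the lower bound

We prove Theorem 2 by filling the gaps between the natural frequencies with a continuum of probes. Counting overtaking events gives an upper bound on the squared norm of the probe density plus $c$. This norm is at least the square of the total mass, and the two bounds are compatible only if $V$ is small.

In this appendix, $C$ depends only on $z$ and $\kappa$. Since $R$ is bounded, it suffices to let $T\to\infty$ through integers. We drop the index of $\langle\cdot\rangle_T$. Unless stated otherwise, $O(\cdot)$ and $o(1)$ refer to this limit with everything else fixed.

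### 1. Typical trajectories

For $i<j$, let $d_{ij}=\omega_j-\omega_i>a$. Let $n_{ij}$ be the number of times that the two neurons meet on the circle during $[0,T]$.

**Lemma 1. Phase volume cannot grow exponentially.** *If all gaps exceed $a$, then almost every trajectory is regular: neurons meet one pair at a time, at isolated instants, and the neuron with the larger frequency overtakes transversally. Moreover, almost every trajectory satisfies*

$$\Big\langle a\sum_{i\ne j}\beta(\phi_i-\phi_j)\Big\rangle\le\sum_{i<j}\frac{n_{ij}}T\log\frac{d_{ij}+a}{d_{ij}-a}+o(1). \tag{8}$$

*Proof.* When only the pair $i,j$ meets, its relative velocity is $d_{ij}+a$ just before and $d_{ij}-a>0$ just after. Between two such meetings, its phase difference grows by one. Velocities are bounded, so these meetings cannot accumulate.

The states with several coincidences form a finite union of submanifolds of codimension two. The initial conditions that reach them after finitely many transversal crossings lie in countably many $C^1$ images of $(N-1)$-dimensional manifolds. They form a null set, as do the initial conditions with a meeting at an integer time.

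The time-$T$ map $\Phi_T$ of the torus is thus an injective local diffeomorphism on an open set of full measure. Hence $\int\det D\Phi_T\le1$. By Markov's inequality and the Borel–Cantelli lemma, almost every trajectory has $\det D\Phi_T\le T^2$ for all large $T$.

Between meetings, the divergence of the vector field is $a\sum_{i\ne j}\beta(\phi_i-\phi_j)$. A meeting multiplies the determinant by the ratio of normal velocities, $(d_{ij}-a)/(d_{ij}+a)$. Taking logarithms gives Eq. (8). ∎

We fix one such trajectory.

### 2. Construction of the probes

Let $B_i$ and $\hat B_i$ be the closed intervals centered at $\omega_i$ with lengths $a$ and $\Delta=a/\kappa$, respectively. The $\hat B_i$ have disjoint interiors. Put $B=\bigcup_iB_i$ and $I=[-M,M]$, with $M$ so large that every $\hat B_i$ lies in $[-M/2,M/2]$.

Let $x(\omega,t)$ be the probe of frequency $\omega$ that starts at $x_0+\omega$. By Observation 1, it is unique, nondecreasing in $\omega$, and Lipschitz in $\omega$ on bounded time intervals.

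A probe with $\omega\notin B$ crosses a single neuron $j$ transversally and always in the same direction. The relative speed is $|\omega-\omega_j|+a/2$ before the crossing and $|\omega-\omega_j|-a/2$ after it.

Call a point of space-time *exceptional* if two neurons meet there, or if it is the position of a neuron at an integer time. There are countably many such points. A probe arriving at its first exceptional point comes from one of at most three adjacent sectors, and from each sector it can be followed backward uniquely. For fixed $\omega\notin B$, only countably many starting points therefore lead to an exceptional point. By Fubini's theorem, we can choose $x_0$ so that almost all probes with $\omega\notin B$ avoid these points.

For these probes, $u=\partial_\omega x$ starts at $1$ and satisfies $\dot u=1+c(x,t)u$ between crossings. A crossing with neuron $j$ multiplies $u$ by

$$\frac{|\omega-\omega_j|-a/2}{|\omega-\omega_j|+a/2}=\exp\Big(-\int_{B_j}\frac{d\omega'}{|\omega-\omega'|}\Big).$$

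In particular, $u>0$. If $n_j(\omega)$ counts these crossings up to time $T$, integration of $\frac d{dt}\log u$ gives

$$\int_0^T\Big(\frac1u+c(x,t)\Big)dt=\log u(\omega,T)+\sum_jn_j(\omega)\int_{B_j}\frac{d\omega'}{|\omega-\omega'|}. \tag{9}$$

Define the nondecreasing function $\Omega(\omega)=(x(\omega,T)-x_0)/T$ and the symmetric form

$$\mathcal D[p,q]=\iint_{I\times I}p(\omega)q(\omega')\,\frac{\Omega(\omega)-\Omega(\omega')}{\omega-\omega'}\,d\omega\,d\omega',\qquad \mathcal D[p]=\mathcal D[p,p].$$

A probe with $\omega'\in B_j$ and neuron $j$ cannot overtake each other, by Observation 1. Hence

$$T\,\Omega(\omega')=\phi_j(T)+O(1)\qquad\text{for }\omega'\in B_j . \tag{10}$$

**Observation 2. A bound for the discretization errors.** *Let $E(s)=\sum_i\big(1+(s-\omega_i)^2/a^2\big)^{-1}$. For large $T$, we have $\int_IE\,d\Omega\le CW$.*

*Proof.* For large $T$, we have $|\Omega(\omega)-\omega|\le CA$ on $I$. Thus $\Omega$ increases by at most $CA$ on any subinterval of length $A$. Since the gaps exceed $a$, we also have $E\le C$. The set $\bigcup_i[\omega_i-A,\omega_i+A]$ therefore contributes at most $CW$. Outside this set, each of the $N$ terms contributes at most $CA\sum_{n\ge1}a^2/(nA)^2$. Their total is at most $Ca\le CW$. ∎

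### 3. The density of the probes

Put $w=2-\kappa$. We weight the probes by

$$\chi=\begin{cases}0&\text{on }B,\\ 2&\text{on }\bigcup_i\hat B_i\setminus B,\\ w&\text{elsewhere in }I.\end{cases}$$

Equivalently, almost everywhere,

$$\chi+1_B=w1_I+h,\qquad h=\sum_ih_i,\qquad h_i=\kappa1_{\hat B_i}-1_{B_i}.$$

Each $h_i$ is even about $\omega_i$ and has integral zero.

For almost every $t$, the image of $\chi\,d\omega$ under $x(\cdot,t)$ has a density $\varrho$ on $\mathbb R$, with $\varrho(x(\omega,t))=\chi(\omega)/u(\omega,t)$. Let $\sigma(y)=\sum_{n\in\mathbb Z}\varrho(y+n)$ be the corresponding density on the circle.

**Lemma 2. Overtaking events control the probe density:**

$$\big\langle\|\sigma+c\|^2\big\rangle\le\mathcal D[\chi+1_B]-\mathcal D[1_B]+\big\langle\|c\|^2\big\rangle+o(1).$$

*Proof.* We first count crossings of probes with neurons. By Eq. (10), $n_j(\omega)=T|\Omega(\omega)-\Omega(\omega')|+O(1)$, uniformly for $\omega\in I\setminus B$ and $\omega'\in B_j$. The kernel $1/|\omega-\omega'|$ is integrable on $(I\setminus B)\times B$. Moreover, $\int_I\partial_\omega x(\omega,T)\,d\omega=O(T)$, so Jensen's inequality bounds $\int\chi\log(1+u(\omega,T))\,d\omega$ by $O(\log T)$. Integrating Eq. (9) against $\chi/T$ gives

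$$\int\chi\,\langle1/u\rangle\,d\omega+\Big\langle\int_0^1\sigma c\Big\rangle\le\mathcal D[\chi,1_B]+o(1). \tag{11}$$

In particular, $\int\varrho^2=\int\chi^2/u\,d\omega$ is finite for almost every $t$.

We next count how often probes lap one another. We have

$$\|\sigma\|^2=\int\varrho^2+2\sum_{n\ge1}H_n(t),\qquad H_n(t)=\int\varrho(y)\varrho(y+n)\,dy .$$

The autocorrelation of an $L^2$ function is continuous. Writing $x=x(\omega,t)$ and $x'=x(\omega',t)$, we obtain

$$H_n(t)=\lim_{\eta\downarrow0}\frac1\eta\iint\chi(\omega)\chi(\omega')\,1\{n-\eta<x'-x<n\}\,d\omega\,d\omega' .$$

Fix $T$ and let $\eta<1/2$. Because $x$ is monotone and Lipschitz in $\omega$, the difference $\omega'-\omega$ has a positive lower bound among all pairs that enter this strip by time $T$. Inside the strip, Eq. (7) gives $\frac d{dt}(x'-x)\ge\omega'-\omega-c_*\eta$, which is positive for small $\eta$.

A pair therefore passes through the strip at most once, and spends at most the time $\eta/(\omega'-\omega-c_*\eta)$ in it. If the pair enters the strip, then $x'-x>n-\eta$ at time $T$. Fatou's lemma in $t$ and dominated convergence in $(\omega,\omega')$ yield

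$$\int_0^TH_n\,dt\le\iint_{\omega<\omega'}\chi(\omega)\chi(\omega')\,\frac{1\{T(\Omega(\omega')-\Omega(\omega))\ge n\}}{\omega'-\omega}\,d\omega\,d\omega' .$$

Summing over $n$ gives

$$\big\langle\|\sigma\|^2\big\rangle\le\int\chi^2\langle1/u\rangle\,d\omega+\mathcal D[\chi]. \tag{12}$$

Add Eq. (12) and twice Eq. (11). The terms containing $1/u$ can be dropped because $\chi^2\le2\chi$. Finally, $\mathcal D[\chi]+2\mathcal D[\chi,1_B]=\mathcal D[\chi+1_B]-\mathcal D[1_B]$. ∎

### 4. Evaluation of the bound

**Lemma 3. The contribution of the neurons is set by the PRC shape:**

$$\big\langle\|c\|^2\big\rangle-\mathcal D[1_B]\le\Lambda\pi^2\big\langle\|V\|^2\big\rangle+CaW+o(1).$$

*Proof.* Put $\Omega_{ij}=\Omega(\omega_j)-\Omega(\omega_i)$. By Eq. (10), $n_{ij}/T=\Omega_{ij}+o(1)$. The blocks $B_i\times B_i$ contribute nonnegatively to $\mathcal D[1_B]$. On the other blocks, Eq. (10) and the convexity of $1/d$ give

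$$\mathcal D[1_B]\ge\sum_{i<j}\frac{2a^2}{d_{ij}}\,\Omega_{ij}-o(1).$$

For $d\ge a/\kappa$, we have $a\log\frac{d+a}{d-a}\le2a^2/d+Ca^4/d^3$. Summing first over $j$ and using Observation 2, the remainder satisfies

$$\sum_{i<j}\frac{a^4}{d_{ij}^3}\,\Omega_{ij}=\int\sum_{\omega_i<s<\omega_j}\frac{a^4}{d_{ij}^3}\,d\Omega(s)\le Ca\int_IE\,d\Omega\le CaW .$$

Multiply Eq. (8) by $a$ and add the diagonal terms, whose size is at most $CNa^2\le CaW$. This gives

$$\Big\langle a^2\sum_{i,j}\beta(\phi_i-\phi_j)\Big\rangle\le\mathcal D[1_B]+CaW+o(1).$$

Only the even part of $\beta$ enters the double sum. It is Lipschitz on the circle, so its Fourier series converges absolutely. Using $\beta_0=1$, $\beta_k=1-\gamma_k$ and Eq. (2), we find

$$\|c\|^2-a^2\sum_{i,j}\beta(\phi_i-\phi_j)=A^2\sum_{k\ne0}\big(|\gamma_k|^2-\operatorname{Re}\gamma_k\big)|r_k|^2\le\Lambda\pi^2\|V\|^2 .$$

The last two displays imply the claim. ∎

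**Lemma 4. The weight can be replaced by its local mean:** *for large $T$,*

$$\big|\mathcal D[\chi+1_B]-w^2\mathcal D[1_I]\big|\le CaW .$$

*Proof.* The difference equals $\mathcal D[h,p]$, where $p=2w1_I+h$ is bounded. Writing increments of $\Omega$ as integrals gives

$$\mathcal D[h,p]=\int_I\sum_iG_i(s)\,d\Omega(s),\qquad G_i(s)=\int h_i(\omega)P_s(\omega)\,d\omega,$$

with

$$P_s(\omega)=\int_s^M\frac{p(\omega')\,d\omega'}{\omega'-\omega}\quad(\omega<s),\qquad P_s(\omega)=\int_{-M}^s\frac{p(\omega')\,d\omega'}{\omega-\omega'}\quad(\omega>s).$$

Suppose first that $|s-\omega_i|\ge\Delta$. Then $|P_s''|\le C/(s-\omega_i)^2$ on $\hat B_i$. Since $h_i$ annihilates affine functions, $|G_i(s)|\le Ca^3/(s-\omega_i)^2$.

Now let $|s-\omega_i|<\Delta$ and $\omega\in\hat B_i$. The term $2w1_I$ contributes $2w\log\frac{M\mp\omega}{|s-\omega|}$ to $P_s(\omega)$. The part of $h$ within distance $\Delta$ of $s$ contributes at most $\log(1+\Delta/|s-\omega|)$ in absolute value. The rest of $h$ contributes at most $2a/\Delta$, by integration by parts, because $h$ has a primitive bounded by $a$. Hence

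$$\Big|P_s(\omega)-2w\log\frac M\Delta\Big|\le C\Big(1+\Big|\log\frac{|s-\omega|}\Delta\Big|\Big).$$

Since $h_i$ annihilates constants, $|G_i(s)|\le Ca$.

The two cases give $\sum_i|G_i|\le CaE$, and Observation 2 completes the proof. ∎

**Lemma 5. Fast probes measure the order function.** *There is a constant $C'$, independent of $M$ and $T$, such that for large $M$,*

$$\mathcal D[1_I]\le4M^2-\pi^2\big\langle\|V\|^2\big\rangle+C'\,\frac{\log M}M+o(1).$$

*Proof.* In this proof, the constants in $O(\cdot)$ may depend on the network, but not on $\omega$, $M$ or $T\ge1$. Consider a probe with large $|\omega|$, and let $\mathcal Z$ be a periodic primitive of $z$. For almost all $t$,

$$-\frac d{dt}\,a\sum_j\mathcal Z(x-\phi_j)=\omega V(x,t)+F(x,t),$$

where

$$F(y,t)=V(y,t)^2+a\sum_jz(y-\phi_j)\,\dot\phi_j .$$

It follows that $\omega\langle V(x,t)\rangle=-\langle F(x,t)\rangle+O(1/T)$. Note that $\int_0^1F(y,t)\,dy=\|V\|^2$.

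Divide $[0,T]$ into intervals of length $1/|\omega|$ and one shorter remainder. On an interval starting at $t_0$,

$$x(t)-\phi_j(t)=x(t_0)-\phi_j(t_0)+\omega(t-t_0)+O(1/|\omega|).$$

Dropping the error term changes each factor $z$ by $O(1/|\omega|)$, except on a fraction $O(1/|\omega|)$ of the interval. Freezing $\dot\phi_j$ at the start of each interval also changes the time average by $O(1/|\omega|)$, because $\dot\phi_j$ has total variation $O(T)$ on $[0,T]$. After both replacements, the mean of $F$ over an interval is exactly $\|V(\cdot,t_0)\|^2$. Since $\|V\|^2$ is Lipschitz in time,

$$\langle F(x,t)\rangle=\big\langle\|V\|^2\big\rangle+O(1/|\omega|).$$

For $|\omega|$ above some fixed $\omega_*$, we conclude that

$$f(\omega):=\Omega(\omega)-\omega=-\frac{\langle\|V\|^2\rangle}\omega+O(\omega^{-2})+O(|\omega|/T).$$

For $|\omega|\le\omega_*$, we have $f=O(1)$.

Since $f$ is Lipschitz, symmetrizing the double integral gives

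$$\mathcal D[1_I]=4M^2+2\int_If(\omega)\log\frac{M+\omega}{M-\omega}\,d\omega .$$

The range $|\omega|\le\omega_*$ contributes $O(1/M)$. The two error terms in $f$ contribute $O(\log M/M)$ and $O(M^2/T)$. The main term contributes $-\pi^2\langle\|V\|^2\rangle+O(1/M)$, because

$$\int_{-1}^1\frac1s\log\frac{1+s}{1-s}\,ds=\frac{\pi^2}2 .\qquad∎$$

**Proof of Theorem 2.** The function $\sigma+c$ has integral $\int\chi+A=2wM$ over the circle. Hence $\|\sigma+c\|^2\ge4w^2M^2$. Lemmas 2 to 5 then give

$$4w^2M^2\le4w^2M^2-(w^2-\Lambda)\pi^2\big\langle\|V\|^2\big\rangle+CaW+w^2C'\,\frac{\log M}M+o(1).$$

Let $T\to\infty$ and then $M\to\infty$. Since $w^2=(2-\kappa)^2>\Lambda$, we obtain $\limsup_T\langle\|V\|^2\rangle\le CaW$. Dividing by $A^2$ proves the theorem. ∎

## Appendix C: Construction of a synchronized state on the SNIC side

We prove Theorem 3. The faster neurons form a narrow core, and the slowest ones are allowed to slip. A slipping neuron lingers just behind the core, where its pulses compress the core.

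Rescale time so that $A=1$. Put $\zeta(y)=\sin^2(\theta y)/\sin^2\theta$. For $0<y<1$, we have $Z(-y)/J=\zeta(y)$ and $\beta(y)=\zeta'(1-y)$. Since $\theta>\pi/2$,

$$\beta(0^+)=2\theta\cot\theta<0,\qquad\beta(0^-)=0 .$$

Fix $b>0$ and $0<y_0<1/4$ such that $\beta\le-b$ on $(0,2y_0]$. In this appendix, all constants depend only on $\theta$. Let $m$ be small, and put $\ell=m^2$ and $n=\lceil mN\rceil$.

Take a regular trajectory with $\phi_1(0)<\dots<\phi_N(0)<\phi_1(0)+\varepsilon$. By Lemma 1, such initial conditions have positive measure. By Observation 1, the order of the lifted phases is preserved.

The *core* consists of the neurons $n,\dots,N$ and has width $\xi=\phi_N-\phi_n$. Let $q_j(t)$ be the essential supremum of $\beta(y-\phi_j)$ over $\phi_n\le y\le\phi_N$. Summing Eq. (7) over neighbors in the core gives

$$\dot\xi\le\varepsilon+\frac\xi N\sum_{j=1}^Nq_j . \tag{13}$$

**Lemma 6. The slow neurons compress the core on average.** *On any time interval of length $\tau$ during which $\xi\le\ell$,*

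$$\frac1N\sum_j\int q_j\,dt\le C-\frac{bm}{32}\,\tau .$$

*Proof.* We have $\beta\le C\ell$ on $[-\ell,\ell]$, so $q_j\le C\ell$ for every neuron in the core. For $j<n$, let $y_j=\phi_n-\phi_j \bmod 1$. Divide the circle into the arcs

$$\mathcal A_1=[0,y_0],\qquad\mathcal A_2=(y_0,1-\ell),\qquad\mathcal A_3=[1-\ell,1).$$

When $y_j$ lies in these arcs, $q_j$ is at most $-b$, $C$ and $C\ell$, respectively.

On $\mathcal A_1\cup\mathcal A_2$, each neuron $k>n$ contributes

$$\frac1N\big[\zeta(y_j+\phi_k-\phi_n)-\zeta(\phi_k-\phi_n)\big]=\frac1N\big[\zeta(y_j)+O(\ell)\big]$$

to $\dot y_j$. The remaining neurons and the detuning contribute $O(m)$. Thus $\dot y_j=\zeta(y_j)+O(m)$ on these arcs.

For small $m$, this velocity has a positive lower bound on $[y_0/2,1-\ell)$ that does not depend on $m$. Also, $y_j$ cannot cross zero backward, by Observation 1. The arcs are therefore visited in cyclic order. A visit to $\mathcal A_2$ lasts at most $C$, whereas a complete passage through $\mathcal A_1$ lasts at least

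$$\int_0^{y_0}\frac{dy}{C(y^2+m)}\ge\frac1{C\sqrt m}.$$

If $j\le n/2$, then Eq. (7) gives $\dot y_j\ge m/2-C\ell\ge m/4$ on $\mathcal A_3$. For these neurons, a visit to $\mathcal A_3$ lasts at most $4m$.

Let $\tau_1,\tau_2,\tau_3$ be the times that $y_j$ spends in the three arcs. Each of $\mathcal A_2$ and $\mathcal A_3$ is visited at most $2+C\sqrt m\,\tau_1$ times. Hence $\tau_2\le C+C\sqrt m\,\tau_1$, and for small $m$,

$$\int q_j\,dt\le C+C\ell\tau-\frac b2\,\tau_1\qquad(j<n).$$

For $j\le n/2$, the time $\tau_3$ obeys the same bound as $\tau_2$, so $\tau_1\ge\tau/2-C$. There are at least $mN/4$ such neurons. Summing over all $j$ and dividing by $N$ gives the bound $C+Cm^2\tau-bm\tau/16$, which proves the claim for small $m$. ∎

**Proof of Theorem 3.** As long as $\xi\le\ell$, Eq. (13), Lemma 6 and Gronwall's inequality give

$$\xi(t)\le e^C\varepsilon\Big(1+\frac{32}{bm}\Big).$$

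Choose $\varepsilon$, independently of $N$, so that the right side is less than $\ell/2$. By continuity, $\xi$ then never reaches $\ell=m^2$. The core contains at least $(1-m)N$ neurons. Finally,

$$\|V+z(\cdot-\phi_n)\|\le C\big(m+\sqrt\ell\big)=2Cm,$$

so $R\ge\|z\|/2$ for small $m$. ∎
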